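# Learning Radial Grids of Any Depth from End-Users: Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the topology and line impedances of a radial distribution grid from voltage magnitudes and power injections measured only at its leaves. The intermediate nodes are unknown and carry unobserved injections. For linearized power flows on grids with $n$ nodes and constant depth, Park, Deka, Backhaus and Chertkov proved that $O(n\log(n/\eta))$ samples recover the topology with probability $1-\eta$. We remove the restriction on depth and determine the optimal sample size. If sibling subtrees differ in their numbers of leaves by a factor of at most $\kappa$, then $\Theta(\kappa\log(n/(\kappa\eta)))$ samples are necessary and sufficient. This is $\Theta(n\log(1/\eta))$ for unrestricted grids and $\Theta(\log(n/\eta))$ for bounded $\kappa$. The logarithmic rate also holds for binary grids of any shape. Estimating all impedances to accuracy $\varepsilon$ multiplies the $\kappa$-dependent rate by $\varepsilon^{-2}$. For sample sizes $m$ between a constant multiple of $\log n$ and $n$, the optimal worst-case expected number of wrong lines is $\Theta(n/m)$. The algorithms run in polynomial time, tolerate voltage meter noise, and need only fourth moments.

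## I. Introduction

Operators of distribution grids often lack a current record of which lines are energized and what their impedances are. Meters are common at the premises of end-users and rare inside the network, so it is natural to learn the grid from end-user data. Grids are also reconfigured from time to time, which limits how long data can be collected. The number of samples that a learning method needs is therefore a central concern.

The statistical difficulty is that a leaf voltage responds to every injection on its feeder, including the unobserved ones. The effect of one end-user is small against this background, and the background grows with both the size and the depth of the grid. This paper determines how much of this difficulty is unavoidable.

### A. Prior Work

Learning from terminal nodes was considered in [2], given a list of permissible lines with known impedances. Park, Deka, Backhaus and Chertkov [1], extending [3], dispensed with this list. They regress each leaf voltage on each leaf injection, convert the coefficients into additive distances, and apply recursive grouping [4]. Their main result [1, Theorem 3] states that $O(n\log(n/\eta))$ samples suffice when the depth is constant and the injections are sub-Gaussian. To our knowledge, this is still the best finite-sample guarantee for this measurement model, and no matching lower bound has been given.

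The tutorial [5] surveys related settings. These include active probing by inverters [6], phasor data with zero injections at hidden nodes [7], and the smart meter setting, for which improved practical algorithms appear in [8]. The number of measurements required when every node is metered is studied in [9], [10].

In phylogenetics, deep trees can be learned from logarithmically or polylogarithmically many samples by estimating hidden states during reconstruction [11]–[13]. Those theorems concern Markov models on trees and do not apply here, because each voltage drop depends on all downstream injections. We borrow two devices from them: recursive averaging with equal weights [12], and a proximity test that precedes the use of a statistic [12], [13].

We also use a merge order in the style of Huffman [14], heavy paths [15], barycentric spanners [16], median-of-means estimation [17], and the classical method of control variates.

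### B. Contribution

We give two algorithms and matching lower bounds.

The first algorithm uses $O(\log(n/\eta))$ samples to find, for any grid, a binary tree from which the true topology arises by contracting edges (Theorem 1). It regresses on the total injection of a group of end-users, so that the signal grows as fast as the noise.

The second algorithm decides which edges to contract and estimates the impedances. It cancels the noise caused by large flows using voltage drops on other lines. Given $m\ge C\varepsilon^{-2}\log n$ samples, the expected number of lines that it misses, invents, or estimates with error above $\varepsilon$ is at most

$$
\frac{Cn}{m\varepsilon^2}\exp\Big(-\frac{m\varepsilon^2}{C\kappa}\Big)
$$

(Theorem 2). Here $\kappa$ bounds the ratio between the numbers of leaves of sibling subtrees, and $\kappa=n$ covers all grids. Theorem 3 shows that no estimator improves this bound beyond the value of $C$. Table I lists the consequences for exact recovery.

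**Table I.** Samples for exact topology recovery with probability $1-\eta$, for $\eta\le1/16$.

| Class of grids | Bound in [1] | This paper |
|---|---|---|
| Constant depth (at least four) | $O(n\log(n/\eta))$ | $\Theta(n\log(1/\eta))$ |
| Any depth | none | $\Theta(n\log(1/\eta))$ |
| Sibling ratio at most $\kappa$ | $O(n\log(n/\eta))$, at constant depth only | $\Theta(\kappa\log(n/(\kappa\eta)))$ |
| Binary, any shape | none | $\Theta(\log(n/\eta))$ |

Section II sets up the model. Sections III and IV present the algorithms, Section V proves the lower bounds, and Section VI concludes. Auxiliary lemmas are proved in the Appendix.

## II. Distribution Grid Model and Measurements

**Radial Topology:** The grid is a tree $\mathcal G=(\mathcal V,\mathcal E)$ with at most $n$ nodes, rooted at the substation $t$. The non-root nodes without children are the leaves, and they form a numbered set $\mathcal L$. The other non-root nodes are called missing.

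For $a\ne t$, let $\mathcal D_a$ consist of $a$ and its descendants, and let $\mathcal L_a=\mathcal D_a\cap\mathcal L$. The line from $a$ to its parent *feeds* $\mathcal L_a$. Its resistance and reactance form the vector $z_a=(r_a,x_a)^\top$.

The grid has *sibling ratio* at most $\kappa$ if $|\mathcal L_a|\le\kappa|\mathcal L_b|$ for all siblings $a,b$. We always take $2\le\kappa\le n$. The grid is *binary* if $t$ has one child and every missing node has two.

**Power Flow Model:** As in [1], we use the linear coupled power flow (LC-PF) model $v=H_{1/r}^{-1}p+H_{1/x}^{-1}q$ for deviations from the steady state. The entry $H_{1/r}^{-1}(a,b)$ is the total resistance shared by the paths from $a$ and $b$ to $t$, and likewise for reactance [1, Lemma 1]. Writing $s_a=(p_a,q_a)^\top$, the voltage reading at a leaf $a$ is

$$
v_a=\sum_{c\ne t:\ a\in\mathcal L_c}z_c^\top\sum_{d\in\mathcal D_c}s_d+e_a. \tag{1}
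$$

The meter noise $e_a$ is zero in [1]. Samples are independent copies of $(v_a,s_a)_{a\in\mathcal L}$.

A *linear form* is a fixed linear combination of the injections and the meter noises. For a linear form $y$ we write $\|y\|=(\mathbb E y^2)^{1/2}$.

### A. Assumptions on the Grid and the Injections

**Assumption 1.** Every missing node has at least two children.

**Assumption 2.** All resistances and reactances lie in $[z_{\min},z_{\max}]$, where $z_{\min}>0$.

**Assumption 3.** The vectors $s_a$ ($a\ne t$) and the scalars $e_a$ ($a\in\mathcal L$) have mean zero and are pairwise uncorrelated. The variances $\mathbb Ee_a^2$ and the eigenvalues of $\mathbb E s_as_a^\top$ are at most $\sigma^2$. At leaves, these eigenvalues are at least $\lambda>0$. Every linear form satisfies $\mathbb Ey^4\le\mu\|y\|^4$.

These assumptions are in force throughout. The algorithms are given $z_{\min},z_{\max},\sigma,\lambda,\mu$, and the constants $C,C_1,C_2$ depend only on these numbers.

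The assumptions cover the setting of [1, Theorem 3], whose proof treats injections at different nodes as independent [1, Appendix A]. There, sub-Gaussian tails bound the second and fourth moments of each $s_a$, and a lower bound on $\det\mathbb Es_as_a^\top$ bounds the least eigenvalue. Hence every projection of $s_a$ has kurtosis at most some constant $\mu_0$. A sum of independent centered variables with this property has kurtosis at most $\max(\mu_0,3)$.

**Error Measure:** By Assumption 1, the sets $\mathcal L_a$ are distinct, and their inclusions determine $\mathcal G$. We therefore describe an estimate as a family of leaf sets, each with an impedance vector.

Let $N_\varepsilon$ count the leaf sets that are fed by a line in only one of the true grid and the estimate, together with those fed in both whose resistance or reactance is wrong by more than $\varepsilon$. Thus $N_\varepsilon=0$ means that the topology is exact and all impedances are $\varepsilon$-accurate. The count $N_\infty$ includes topology errors only.

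## III. Hierarchy Learning Algorithm with Logarithmically Many Samples

Start from the singletons of $\mathcal L$ and repeatedly replace two sets by their union until only $\mathcal L$ remains. The family $\mathcal B$ of all sets that appear is a *hierarchy*, and its members are *groups*. It *refines* $\mathcal G$ if it contains every $\mathcal L_a$.

For disjoint sets, write $W\prec U$ if $(|W|,\min W)$ precedes $(|U|,\min U)$ lexicographically. If $P$ was formed from $W\prec U$, put $P^+=U$ and $P^-=W$. For a singleton $P$, put $P^+=P^-=P$. Each group has an observable injection and an observable voltage:

$$
S_U=\sum_{a\in U}s_a,\qquad \bar v_{\{a\}}=v_a,\qquad \bar v_U=\tfrac12(\bar v_{U^+}+\bar v_{U^-}).
$$

Suppose that $\mathcal B$ refines $\mathcal G$. Set $(z_U,s_U)=(z_a,s_a)$ if $U=\mathcal L_a$, and set $z_U=s_U=0$ for all other groups. With sums running over groups, Eq. (1) becomes

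$$
v_a=\sum_{U\ni a}z_U^\top F_U+e_a,\qquad F_U=\sum_{Y\subseteq U}s_Y. \tag{2}
$$

A refinement is thus a grid in which some lines have zero impedance. The part of $\bar v_U$ that arises within $U$ is

$$
\xi_U=\bar v_U-\sum_{Y\supsetneq U}z_Y^\top F_Y.
$$

Equal weights keep this term small at every depth.

**Lemma 1.** Let $\mathcal B$ refine $\mathcal G$, and let $A^2=(16z_{\max}^2+1)\sigma^2$.

a) The form $\xi_U$ involves only $s_Y$ with $Y\subseteq U$ and $e_a$ with $a\in U$, and $\|\xi_U\|\le A\sqrt{|U|}$.

b) For $z\in[0,z_{\max}]^2$ and groups $Q\subseteq U$, we have $\|z^\top F_U\|\le A\sqrt{|U|}$ and $\|z^\top(F_U-F_Q)\|\le A\sqrt{|U|-|Q|}$.

For a linear form $y$ and a nonempty set $Y\subseteq\mathcal L$, define the regression coefficient

$$
\beta(y;Y)=(\mathbb ES_YS_Y^\top)^{-1}\,\mathbb E[S_Yy],
$$

and denote its first coordinate by $\beta_r$. It is linear in $y$. If every $s_a$ with $a\in Y$ has the same coefficient vector in $y$, then $\beta(y;Y)$ equals that vector.

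A group that meets two disjoint groups contains both. So for disjoint groups $U,Y$ of a refinement, Eq. (1) gives

$$
\beta_r(\bar v_U;Y)=\sum_{c\ne t:\ \mathcal L_c\supseteq U\cup Y}r_c. \tag{3}
$$

For singletons, this is the identity used in [1].

**Estimates from Finite Samples:** Split $m$ samples into $\lfloor m/\ell\rfloor$ blocks of length $\ell$. Let $\hat\phi(y)$ be the median of the block averages of $y^2$. Let $\hat\beta(y;Y)$ be the coordinatewise median of the block least-squares coefficients of $y$ on $S_Y$. Undefined quantities are set to zero. Put

$$
\ell(K,\delta)=\big\lceil128\mu\,(1+K/(\lambda\delta^2))\big\rceil.
$$

**Lemma 2.** Fix $y$ and $Y$, and let $\ell\ge\ell(K,\delta)$ with $K\ge0$ and $\delta>0$. Each of the following fails with probability at most $2e^{-m/(8\ell)}$:

a) $\frac12\|y\|^2\le\hat\phi(y)\le\frac32\|y\|^2$;

b) $|\hat\beta(y;Y)-\beta(y;Y)|_\infty\le\delta$, provided that $\|y\|^2\le K|Y|$.

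A regression is therefore reliable when the regressor group is large enough. Algorithm 1 orders its merges so that it needs no other regressions.

> **Algorithm 1: Hierarchy Learning**
>
> Input: $m$ samples. Use block length $\ell_0=\ell(6A^2,z_{\min}/3)$.
>
> Let $\mathcal O$ be the set of singletons. While $|\mathcal O|\ge2$:
>
> 1. For $W\prec U$ in $\mathcal O$, call $W$ a *candidate* for $U$ if
>    - (i) $\hat\phi(\bar v_U-\bar v_W)\le3A^2|U|$, and
>    - (ii) $|\hat\beta_r(\bar v_U-\bar v_W;Y)|\le z_{\min}/2$ for all $Y\in\mathcal O$ with $Y\succ U$.
> 2. Take the $\prec$-least $U$ that has a candidate, and its candidate $W$ minimizing $\hat\beta_r(\bar v_U-\bar v_W;U)$. If there are no candidates, take any pair.
> 3. Replace $U,W$ in $\mathcal O$ by $U\cup W$.
>
> Output: the resulting hierarchy.

**Theorem 1.** Every grid $\mathcal G$ has a refinement $\mathcal B^*$, not depending on the samples, that Algorithm 1 outputs with probability at least $1-24n^3e^{-m/(8\ell_0)}$. If $\mathcal G$ has sibling ratio at most $\kappa$, then $|P^+|\le\kappa|P^-|$ for all $P\in\mathcal B^*$.

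A binary grid has $2|\mathcal L|-1$ lines, so its only refinement is $\{\mathcal L_a:a\ne t\}$. Hence $C\log(n/\eta)$ samples recover every binary topology with probability $1-\eta$.

*Proof.* We define $\mathcal B^*$ by an ideal merging process and then show that the algorithm follows it.

*The ideal process.* We maintain a tree $\mathcal T$, initially $\mathcal G$, whose leaves are the current groups. Each missing node $h$ of $\mathcal T$ has at least two children, and the groups below it have union $\mathcal L_h$.

While two or more groups remain, some two are siblings. Let $U^*$ be the $\prec$-least group that has a smaller sibling group $W^*$. This $W^*$ is unique, since the larger of two such siblings would contradict the choice of $U^*$. Replace $U^*,W^*$ by their union. If their parent $h\ne t$ is left with one child, that child equals $\mathcal L_h$. In that case, delete $h$ and attach the child to the parent of $h$.

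The stated properties of $\mathcal T$ persist, and every missing node is eventually deleted. So the resulting hierarchy $\mathcal B^*$ refines $\mathcal G$. Two facts hold at each step.

- (F1) Below every missing node of $\mathcal T$ lies a group $Y\succeq U^*$. Indeed, some two groups below that node are siblings.
- (F2) For distinct current groups $U,Y$, the coefficient $\beta_r(\bar v_U;Y)$ is the sum of $r_h$ over their common ancestors $h\ne t$ in $\mathcal T$. This follows from Eq. (3), because the leaf set of a deleted node lies within one current group.

*The ratio bound.* When $U^*,W^*$ are merged under $h$, every other child of $h$ covers at least $|U^*|$ leaves. This follows from the uniqueness of $W^*$ and from (F1).

If $U^*=\mathcal L_c$ for a child $c$ of $h$ in $\mathcal G$, then $|U^*|\le\kappa|W^*|$, because $W^*$ contains the leaf set of a sibling of $c$. Otherwise $U^*$ was formed by an earlier merge under $h$. The preceding observation, applied to that merge, gives $|W^*|\ge|(U^*)^+|\ge|U^*|/2$.

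*The good event.* Require Lemma 2a) for $\bar v_U-\bar v_W$ for all $U,W\in\mathcal B^*$. Require also Lemma 2b), with $\delta=z_{\min}/3$, for all $U,W,Y\in\mathcal B^*$ with $\|\bar v_U-\bar v_W\|^2\le6A^2|Y|$. These are at most $12n^3$ conditions on fixed linear forms, so they all hold with the claimed probability. On this event, if a pair passes test (i), its regressions on all $Y\succeq U$ have error at most $z_{\min}/3$.

*The algorithm follows the process.* Suppose that the two agree so far. By Lemma 1,

$$
\|\bar v_{U^*}-\bar v_{W^*}\|^2=\|\xi_{U^*}\|^2+\|\xi_{W^*}\|^2\le2A^2|U^*|,
$$

so this pair passes (i). It passes (ii) because the true coefficients vanish by (F2). Thus $W^*$ is a candidate for $U^*$.

Now let $W$ be any candidate for some $U\preceq U^*$, and let $g$ be their lowest common ancestor in $\mathcal T$. Suppose that the child $c$ of $g$ leading to $W$ is a missing node. By (F1), some $Y\succeq U^*$ lies below $c$. Since $U$ is not below $c$, we have $Y\succ U\succ W$. Then (F2) gives $\beta_r(\bar v_U-\bar v_W;Y)\le-r_c\le-z_{\min}$, which contradicts (ii). Hence $W$ is a child of $g$.

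If $U\prec U^*$, the same argument shows that $U$ is a child of $g$, since any $Y\succeq U^*$ then satisfies $Y\succ U$. So $U$ has a smaller sibling, contrary to the choice of $U^*$. The algorithm therefore selects $U=U^*$.

Finally, let $W\ne W^*$ be a candidate for $U^*$. It is not a sibling of $U^*$, so $g$ is a proper ancestor of the parent $h$ of $U^*$. By linearity and (F2),

$$
\beta_r(\bar v_{U^*}-\bar v_W;U^*)-\beta_r(\bar v_{U^*}-\bar v_{W^*};U^*)\ge r_h\ge z_{\min}.
$$

Both terms are estimated within $z_{\min}/3$, so the algorithm selects $W^*$. ∎

**Computational Complexity of Algorithm 1:** Fewer than $2n$ groups appear, so $O(n^3)$ statistics are computed, each in time $O(m)$. For each pair, store the number of groups that violate (ii). A merge updates these counts in $O(n^2)$ operations. The total time is $O(n^3m)$.

## IV. Topology and Impedance Learning Algorithm with Optimal Sample Size

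It remains to estimate $z_U$ for each group of $\mathcal B^*$ and to discard the groups with $z_U=0$.

### A. Regression for a Single Line

When $W\prec U$ are merged, we call $U$ a *trunk* and $W$ a *lateral*, and we write $U^\circ=W$ and $W^\circ=U$. The group $\mathcal L$ counts as a trunk, with $\mathcal L^\circ=\emptyset$ and $\bar v_\emptyset=\xi_\emptyset=0$. Define the observable differences

$$
y_U=\begin{cases}\bar v_{U^-}-\bar v_{U^\circ}&\text{if $U$ is a trunk},\\ \bar v_{U^-}-\bar v_{(U^\circ)^-}&\text{if $U$ is a lateral}.\end{cases}
$$

Let $\omega_U=z_U^\top F_U+\xi_{U^-}$ if $|U|\ge2$, and let $\omega_U=\xi_U$ if $|U|=1$. In both cases $\omega_U=\bar v_{U^-}-\sum_{Y\supsetneq U}z_Y^\top F_Y$, and $\|\omega_U\|\le2A\sqrt{|U|}$ by Lemma 1. The drops above $U$ cancel in $y_U$, so

$$
y_U=\omega_U-\xi_{U^\circ}\ \text{ for a trunk},\qquad y_U=\omega_U-\omega_{U^\circ}\ \text{ for a lateral}. \tag{4}
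$$

For a small lateral, $y_U$ may be dominated by the large flow into $U^\circ$. Nearby trunks carry almost the same flow, so we can use them to cancel it.

A trunk $W$ is *admissible* for a lateral $U$ if $U$ is disjoint from $W^-\cup W^\circ$. A *control* for $U$ is a vector $\gamma$, indexed by the admissible trunks, with at most two nonzero entries. Each entry is a multiple of $1/\lceil\sqrt{|\mathcal L|}\rceil$ in $[-1,1]$. We write

$$
y_U^\gamma=y_U+\sum_W\gamma_Wy_W.
$$

**Lemma 3.** Let the hierarchy refine $\mathcal G$.

a) For a trunk $U$, we have $\|y_U\|\le3A\sqrt{|U|}$ and $\beta(y_U;U^+)=z_U$.

b) For a lateral $U$, we have $\|y_U\|\le4A\sqrt{|U^\circ|}$, and every control $\gamma$ satisfies $\beta(y_U^\gamma;U^+)=z_U+\sum_{W\supset U}\gamma_Wz_W$.

> **Algorithm 2: Topology and Impedance Learning**
>
> Input: two batches of $m$ samples and an accuracy $0<\varepsilon\le z_{\min}/3$.
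>
> Steps 1–3 use the first batch. Steps 2–3 use block length $\ell_1=\ell(18A^2,\varepsilon/3)$.
>
> 1. Run Algorithm 1.
> 2. For each trunk $U$, set $\hat z_U=\hat\beta(y_U;U^+)$.
> 3. For each lateral $U$, choose a control $\gamma$ that minimizes $\hat\phi(y_U^\gamma)$. Call the minimum $\hat\phi_U$.
> 4. For each lateral $U$ and its chosen $\gamma$, use the second batch and block length $\ell_U=\ell(2\hat\phi_U/|U^+|,\varepsilon/3)$ to set
> $$\hat z_U=\hat\beta(y_U^\gamma;U^+)-\sum_{W\supset U}\gamma_W\hat z_W.$$
>
> Output: the groups whose estimated resistance exceeds $z_{\min}/2$, with their impedances $\hat z_U$.

### B. Sample and Computational Complexity

There are at most $n$ trunks and at most $5\sqrt n$ values for each entry of a control. So each lateral has at most $25n^3$ controls, and Algorithm 2 runs in time $O(n^4m)$. It is not given $n$, $\kappa$ or the depth.

**Theorem 2.** There is a constant $C$ with the following property. Let $\mathcal G$ have any depth, at most $n$ nodes, and sibling ratio at most $\kappa$. Let $0<\varepsilon\le z_{\min}/3$ and $0<\eta\le1/2$.

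a) If $m\ge C\varepsilon^{-2}\log n$, the output of Algorithm 2 satisfies

$$
\mathbb EN_\varepsilon\le\frac{Cn}{m\varepsilon^2}\exp\Big(-\frac{m\varepsilon^2}{C\kappa}\Big).
$$

b) If $m\ge C\kappa\varepsilon^{-2}\log(n/(\kappa\eta))$, then with probability at least $1-\eta$, Algorithm 2 recovers the topology exactly and every resistance and reactance within $\varepsilon$.

In particular, $O(n\log(1/\eta))$ samples recover the topology of every grid.

### C. Proof of Theorem 2

For a lateral $U$ of $\mathcal B^*$, define its noise level after the best control:

$$
K_U=\max\Big\{1,\ \min_\gamma\frac{\|y_U^\gamma\|^2}{A^2|U|}\Big\}.
$$

The choice $\gamma=0$, together with Lemma 3 and Theorem 1, gives

$$
K_U\le16|U^\circ|/|U|\le16\kappa. \tag{5}
$$

The main step is to show that few laterals have a high noise level.

**Lemma 4.** For every $T>0$, at most $2^{11}n/T$ laterals have $K_U>T$.

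*Proof.* Let $M=T/169$. There are fewer than $n$ laterals, so we may assume $M>1$. We cut the hierarchy into $O(n/M)$ chains, along each of which the flow is almost constant.

Put $j(Y)=\lfloor|Y|/M\rfloor$, which is zero for singletons. Call a non-singleton group $Q$ a *base* if $j(Q)>j(Q^+)$. There are at most $2n/M$ bases, as the following two counts show.

- The groups of size at least $M$ form a tree under inclusion. Its minimal members are disjoint, so it has at most $n/M$ of them, and at most $n/M$ branching nodes. Every base with $|Q^-|\ge M$ is a branching node.
- Over non-singleton groups, the integers $j(Q)-j(Q^+)-j(Q^-)$ are nonnegative and sum to $j(\mathcal L)\le n/M$. Every base with $|Q^-|<M$ contributes at least one.

Assign each group $Y$ with $j(Y)\ge1$ to the first base in the sequence $Y,Y^+,(Y^+)^+,\dots$. The groups assigned to a base $Q$ form a chain

$$
Q=Y_0\subset Y_1\subset\dots\subset Y_k,\qquad Y_{i-1}=Y_i^+,\qquad |Y_k|-|Q|<M.
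$$

Write $U_i=Y_i^-$. If $K_U>T$, then $|U^\circ|>T/16>M$ by Eq. (5). So $U\cup U^\circ$ belongs to some chain, and $U$ is one of its laterals $U_i$. We show that at most six laterals of each chain have noise level above $T$. We may assume $k\ge2$.

The sets $U_1,\dots,U_k$ are disjoint, and each has fewer than $M$ elements. For $1\le i<k$, the group $Y_i$ is a trunk with $Y_i^\circ=U_{i+1}$. By Eq. (4),

$$
y_{Y_i}=z_{Y_i}^\top F_{Y_i}+\xi_{U_i}-\xi_{U_{i+1}},\qquad
y_{U_{i+1}}=\omega_{U_{i+1}}-z_{Y_i}^\top F_{Y_i}-\xi_{U_i}.
$$

Lemma 1 therefore gives

$$
\|y_{Y_i}-z_{Y_i}^\top F_Q\|\le3A\sqrt M,\qquad \|y_{U_{i+1}}+z_{Y_i}^\top F_Q\|\le4A\sqrt M. \tag{6}
$$

Among the planar vectors $z_{Y_i}$, $1\le i<k$, choose at most two such that each $z_{Y_i}$ is a combination of them with coefficients in $[-1,1]$. If the vectors span the plane, a pair with the largest absolute determinant has this property by Cramer's rule [16]. Otherwise a longest vector suffices.

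A chosen trunk $Y_i$ is admissible for all of $U_1,\dots,U_k$ except $U_i$ and $U_{i+1}$. Set aside these at most four laterals, together with $U_0$ and $U_1$.

For each remaining lateral $U$, choose coefficients in $[-1,1]$ on the chosen trunks that cancel the $F_Q$ term in Eq. (6). The resulting form has norm at most $(4+3+3)A\sqrt M$. Rounding a coefficient to the nearest permitted value changes it by at most $1/(2\sqrt{|\mathcal L|})$. By Lemma 3a), rounding both adds at most $3A\le3A\sqrt M$ to the norm. Hence $K_U\le169M=T$.

In total, at most $6\cdot2n/M=2028n/T$ laterals have $K_U>T$. ∎

We now prove the theorem. Choose $C_1$ so that $\ell(18A^2K,\varepsilon/3)\le C_1K/\varepsilon^2$ for all $K\ge1$ and $\varepsilon\le z_{\min}/3$. Put $L=m\varepsilon^2/(8C_1)$.

*First batch.* Let $\mathcal A$ be the event that the following three statements hold:

- Algorithm 1 outputs $\mathcal B^*$.
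- Every trunk of $\mathcal B^*$ satisfies $|\hat\beta(y_U;U^+)-z_U|_\infty\le\varepsilon/3$.
- Lemma 2a) holds for $y_U^\gamma$, for every lateral $U$ of $\mathcal B^*$ and every control $\gamma$.

For a trunk, $\|y_U\|^2\le9A^2|U|\le18A^2|U^+|$, so Lemma 2b) applies. Since $\ell_0\le\ell_1\le C_1/\varepsilon^2$, Theorem 1 and a union bound give

$$
\mathbb P(\mathcal A^c)\le(24n^3+2n+50n^4)e^{-L}\le76n^4e^{-L}.
$$

*Second batch.* Condition on a first batch in $\mathcal A$. The control chosen for a lateral $U$ satisfies

$$
\|y_U^\gamma\|^2\le2\hat\phi_U\le3A^2K_U|U|\le6A^2K_U|U^+|.
$$

So Lemma 2b) applies in Step 4, with $\ell_U\le C_1K_U/\varepsilon^2$. The regression has error at most $\varepsilon/3$, except with probability at most $2e^{-L/K_U}$. The at most two trunk corrections add error at most $2\varepsilon/3$. By Lemma 3b), we then have $|\hat z_U-z_U|_\infty\le\varepsilon$.

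Because $\varepsilon\le z_{\min}/3$, a group estimated to this accuracy is retained exactly when $z_U\ne0$. Such a group does not contribute to $N_\varepsilon$. Since $N_\varepsilon\le3n$ always,

$$
\mathbb EN_\varepsilon\le228n^5e^{-L}+2\sum_{U\text{ lateral}}e^{-L/K_U}. \tag{7}
$$

*Summation.* By Eq. (5), $e^{-L/K_U}\le e^{-L/(32\kappa)}e^{-L/(2K_U)}$. By Lemma 4,

$$
\sum_Ue^{-L/(2K_U)}=\int_0^\infty e^{-u}\,\#\Big\{U:K_U>\frac L{2u}\Big\}\,du\le\frac{2^{12}n}L.
$$

If $L\ge4\log(228n^4)$, the first term of Eq. (7) is at most $ne^{-3L/4}\le(n/L)e^{-L/4}$. Therefore

$$
\mathbb EN_\varepsilon\le2^{14}\,\frac nL\,e^{-L/(32\kappa)}, \tag{8}
$$

which proves a).

For b), let $\Lambda=n/(\kappa\eta)\ge2$ and suppose that $L\ge2^{15}\kappa\log\Lambda$. Since $\log n\le\log\kappa+\log\Lambda\le2\kappa\log\Lambda$, Eq. (8) applies. Moreover, $L\ge2^{14}\kappa$ and $e^{-L/(32\kappa)}\le1/\Lambda$. Thus $\mathbb P(N_\varepsilon\ge1)\le\mathbb EN_\varepsilon\le n/(\kappa\Lambda)=\eta$. ∎

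## V. Lower Bounds on Sample Complexity

Fix $z_{\min}<z_{\max}$. Let $\mathfrak G(n,\kappa)$ be the class of grids that satisfy Assumptions 1 and 2, have at most $n$ nodes and sibling ratio at most $\kappa$, have no meter noise, and have independent centered Gaussian injections with covariance $I$ or $2I$. These grids satisfy Assumption 3 with $\sigma^2=2$, $\lambda=1$ and $\mu=3$.

**Theorem 3.** There is a constant $C$ such that the following hold for every estimator using $m\ge1$ samples, whenever $n\ge12$, $2\le\kappa\le n$, $0<\varepsilon\le(z_{\max}-z_{\min})/3$ and $0<\eta\le1/16$.

a) If $m\varepsilon^2\ge1$, some grid in $\mathfrak G(n,\kappa)$ has

$$
\mathbb EN_\varepsilon\ge\frac n{Cm\varepsilon^2}\exp\Big(-\frac{Cm\varepsilon^2}\kappa\Big).
$$

b) If $\mathbb P(N_\varepsilon=0)\ge1-\eta$ throughout $\mathfrak G(n,\kappa)$, then $m\ge C^{-1}\kappa\varepsilon^{-2}\log(n/(\kappa\eta))$.

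c) Both statements hold for the topology error $N_\infty$, with $\varepsilon$ replaced by $1$ in the conditions on $m$ and in the bounds.

d) If the estimator recovers the topology of every binary grid in $\mathfrak G(n,n)$ with probability at least $1-\eta$, then $m\ge C^{-1}\log(n/\eta)$.

Parts a)–c) remain true if the class is restricted to depth at most four, or alternatively to missing nodes of degree at most four.

The proof uses a standard product testing bound.

**Lemma 5.** Let $\theta_1,\dots,\theta_J$ be independent uniform bits. Independently for each $i$, we observe $m$ independent draws from $P_{\theta_i}$, where $\mathrm{KL}(P_0\|P_1)\le D$. Every rule, possibly randomized, guesses at least $Je^{-mD}/4$ bits wrongly in expectation. If it guesses all bits correctly with probability at least $1-\eta\ge1/2$, then $mD\ge\log(J/(8\eta))$.

*Proof of Theorem 3.* Let $\rho=(z_{\max}+z_{\min})/2$ and $\delta=(z_{\max}-z_{\min})/2$. Give every node the injection covariance $I$. Then the variables $\alpha_c=p_c+q_c$ and $\alpha'_c=p_c-q_c$ are independent $N(0,2)$. A line with equal resistance and reactance responds only to the variables $\alpha_c$.

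*A feeder with one hard line.* Fix $k\ge1$. Let $\mathcal H$ be a subtree with top node $w$, exactly $k$ missing nodes, between $2$ and $2k$ leaves, and sibling ratio at most $2$. To obtain bounded depth, give $w$ two leaf children and $k-1$ further children with two leaves each. To obtain bounded degree, use instead a binary tree on $k+1$ leaves, split as evenly as possible at each node. All lines inside $\mathcal H$ have impedance $(\rho,\rho)$.

Complete the feeder with missing nodes $h,u$ and leaves $a,b$, as follows.

| Line | Impedance |
|---|---|
| $t$ to $h$ | $(\rho+\delta,\ \rho-\delta)$ |
| $h$ to $w$ | $(\rho-\delta,\ \rho+\delta)$ |
| $h$ to $u$ | $(\zeta,\ \zeta)$ |
| $u$ to $a$, and $u$ to $b$ | $(\rho,\ \rho)$ |

The value $\zeta=0$ represents the feeder in which $u$ is merged into $h$. In that feeder, $h$ has degree four and injection covariance $2I$. In all cases there are at most $3k+4\le7k$ non-root nodes, and the sibling ratio is at most $2k$.

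Let $G\sim N(0,2k)$ be the sum of $\alpha'_c$ over the missing nodes of $\mathcal H$. Let $O$ collect all the variables $\alpha_c,\alpha'_c$ of the feeder except these $k$ summands. Then $O$ is independent of $G$.

The summands of $G$ affect only the first two lines in the table, whose drops contain $+\delta G$ and $-\delta G$. These terms cancel throughout $\mathcal H$. Hence the leaf injections, the voltages in $\mathcal H$, and $v_a-v_b$ are functions of $O$ that do not depend on $\zeta$. The one remaining observation is

$$
v_a=f(O)+\zeta(\alpha_u+\alpha_a+\alpha_b)+\delta G,
$$

where $f$ does not depend on $\zeta$.

We may give the estimator the pair $(O,v_a)$, which determines the sample. Conditionally on $O$, the variable $v_a$ is Gaussian with variance $2\delta^2k$. So the divergence between the laws of this pair at two values $\zeta_0,\zeta_1$ is

$$
D=\frac{(\zeta_1-\zeta_0)^2\,\mathbb E(\alpha_u+\alpha_a+\alpha_b)^2}{4\delta^2k}=\frac{3(\zeta_1-\zeta_0)^2}{2\delta^2k}. \tag{9}
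$$

*Parts a)–c).* For $\tau\in[1,\kappa]$, put $k=\lfloor\tau/16\rfloor+1$ and $J=\lfloor n/(8k)\rfloor$. Then

$$
\tau/16\le k\le\tau,\qquad 2k\le\kappa,\qquad 8k\le n,\qquad J\ge\max\{1,\ n/(16\tau)\}.
$$

Attach $J$ independent feeders to $t$, and let the $i$th have $\zeta=\zeta_{\theta_i}$. For the values of $\zeta_0,\zeta_1$ used below, the resulting grid belongs to $\mathfrak G(n,\kappa)$.

Take $\zeta_0=z_{\min}$ and $\zeta_1=z_{\min}+3\varepsilon$. Eq. (9) gives $D\le C_2\varepsilon^2/\tau$. In each feeder, guess the bit whose value of $\zeta$ is nearer to the estimated resistance of the line feeding $\{a,b\}$. If the estimate has no such line, guess arbitrarily. Every wrong guess contributes one to $N_\varepsilon$.

With $\tau=\min(\kappa,m\varepsilon^2)$, Lemma 5 shows that the average of $\mathbb EN_\varepsilon$ over the bits is at least

$$
\frac n{64m\varepsilon^2}\exp\big(-C_2(1+m\varepsilon^2/\kappa)\big).
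$$

This proves a).

For b), take $\tau=\kappa$. Then $J/(8\eta)$ is at least $2$ and at least $n/(128\kappa\eta)$. Its eighth power is therefore at least $n/(\kappa\eta)$, and Lemma 5 gives the claim.

For c), take $\zeta_0=0$ and $\zeta_1=z_{\min}$. Guess each bit according to whether the estimate has a line feeding $\{a,b\}$. The same calculations apply with $\varepsilon$ replaced by $1$, after enlarging $C_2$.

*Part d).* Use an eleven-node subtree with top node $g$. The children of $g$ are $g'$ and $u_3$, the children of $g'$ are $u_1$ and $u_2$, and each $u_i$ has two leaves. A second version exchanges the subtrees at $u_2$ and $u_3$. Join $J=\lfloor n/12\rfloor$ copies into a binary grid using $J-1$ further missing nodes. Let $\theta_i$ select the version of copy $i$, and give every line impedance $(\rho,\rho)$.

For each copy, reveal its leaf injections, the three differences $v_{u_i}-v_g$, and the sum of $\alpha_c$ over the copy. These vectors and the injections at the further nodes determine the sample, through a map that does not depend on the bits. The latter injections act only as independent randomization.

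In the first version, fix the leaf injections and $\alpha_{g'}$. The other four revealed coordinates are then, up to additive constants,

$$
\rho(2\alpha_{u_1}+\alpha_{u_2}),\quad\rho(\alpha_{u_1}+2\alpha_{u_2}),\quad\rho\alpha_{u_3},\quad\alpha_{u_1}+\alpha_{u_2}+\alpha_{u_3}+\alpha_g.
$$

These forms are linearly independent, so the revealed vector is a nondegenerate Gaussian. The same holds in the second version. The divergence between the two laws is therefore a finite constant.

Finally, $J/(8\eta)\ge\max\{2,n/(192\eta)\}$, so $(J/(8\eta))^9\ge n/\eta$. Lemma 5 proves d). ∎

For $\tau=\kappa=n$, the first construction has a single feeder. Thus, with one line leaving the substation, raising the largest degree from three to four changes the optimal sample size from $\Theta(\log(n/\eta))$ to $\Theta(n\log(1/\eta))$.

## VI. Conclusion and Future Work

Under the LC-PF model, the minimax cost of learning a radial grid from its end-users depends on the relative sizes of sibling subtrees and does not grow with depth. Logarithmically many samples always give a binary refinement of the grid. The expensive task is to determine the line that feeds a small group next to a large one. Algorithm 2 does this with the optimal number of samples and the optimal expected number of errors, up to constants.

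We have not optimized the constants or tested the algorithms numerically, and the search over controls makes Algorithm 2 slower than recursive grouping on shallow grids. Our linear lower bound uses lines with different ratios $r/x$, so the optimal rate for grids with a common ratio remains open. Correlated injections and nonlinear ac power flows are also outside the present analysis.

## Appendix

### A. Proof of Lemma 1

Eq. (2) gives $\xi_{\{a\}}=z_a^\top s_a+e_a$. For $|U|\ge2$, it gives

$$
\xi_U=z_U^\top F_U+\tfrac12(\xi_{U^+}+\xi_{U^-}).
$$

By induction, $\xi_U$ involves only the stated variables, and each of them occurs in at most one of $\xi_{U^+},\xi_{U^-}$. Since $z_{\max}+\frac12(2z_{\max})=2z_{\max}$, induction also shows that the coefficient of each $s_Y$ lies in $[0,2z_{\max}]^2$. The coefficient of each $e_a$ lies in $[0,1]$.

There are $2|U|-1$ groups contained in $U$, and the variables are uncorrelated. Hence

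$$
\|\xi_U\|^2\le2|U|\cdot8z_{\max}^2\sigma^2+|U|\sigma^2=A^2|U|.
$$

For b), the flows $F_U$ and $F_U-F_Q$ are sums of $2|U|-1$ and $2(|U|-|Q|)$ uncorrelated vectors $s_Y$, respectively. Each vector contributes at most $2z_{\max}^2\sigma^2\le A^2/2$ to the squared norm. ∎

### B. Proof of Lemma 2

Suppose that each of the $k=\lfloor m/\ell\rfloor$ blocks violates the required bound with probability at most $1/4$. The median can fail only if at least half of the blocks do. By Hoeffding's inequality, this has probability at most $e^{-k/8}\le2e^{-m/(8\ell)}$. The bound is trivial when $k=0$. It therefore suffices to study one block, whose average we denote by $\hat{\mathbb E}$.

For a), Chebyshev's inequality bounds the failure probability by $4\mu/\ell\le1/4$.

For b), let $\Sigma=\mathbb ES_YS_Y^\top$, whose eigenvalues are at least $\lambda|Y|$. Put $w=\Sigma^{-1/2}S_Y$ and $y_0=y-\beta(y;Y)^\top S_Y$. Then $\mathbb Eww^\top=I$, $\mathbb Ewy_0=0$ and $\|y_0\|\le\|y\|$. Assumption 3 and the Cauchy–Schwarz inequality give

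$$
\mathbb E\,|\hat{\mathbb E}ww^\top-I|_F^2\le\frac{4\mu}\ell,\qquad
\mathbb E\,|\hat{\mathbb E}wy_0|_2^2\le\frac{2\mu K|Y|}\ell,
$$

where $|\cdot|_F$ is the Frobenius norm. By Markov's inequality, the bounds

$$
|\hat{\mathbb E}ww^\top-I|_F\le\tfrac12,\qquad|\hat{\mathbb E}wy_0|_2\le\tfrac12\delta\sqrt{\lambda|Y|}
$$

both hold, except with probability at most $16\mu/\ell+8\mu K/(\ell\lambda\delta^2)\le1/4$. When they hold, the least-squares error $\Sigma^{-1/2}(\hat{\mathbb E}ww^\top)^{-1}\hat{\mathbb E}wy_0$ has Euclidean norm at most $\delta$. ∎

### C. Proof of Lemma 3

The norm bounds follow from Eq. (4) and Lemma 1, because $|U^\circ|\le|U|$ for a trunk and $|U|\le|U^\circ|$ for a lateral.

Let $a\in U^+$. The coefficient of $s_a$ in $\omega_U$ is $z_U$. This is immediate when $|U|=1$, and otherwise it holds because $\xi_{U^-}$ does not involve $s_a$. Neither $\xi_{U^\circ}$ nor $\omega_{U^\circ}$ involves $s_a$. Thus $\beta(y_U;U^+)=z_U$ for both kinds of group.

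Now let $U$ be a lateral and let $W$ be an admissible trunk. Since $W^-$ is disjoint from $U$, the group $W$ is not contained in $U$. So $W$ is either disjoint from $U$ or strictly contains it.

In the first case, $U$ is disjoint from $W\cup W^\circ$, so $y_W$ involves no $s_a$ with $a\in U$. In the second case, $y_W=z_W^\top F_W+\xi_{W^-}-\xi_{W^\circ}$, and each such $s_a$ has coefficient $z_W$. Hence $\beta(y_W;U^+)$ equals $z_W$ if $W\supset U$ and zero otherwise. Part b) follows by linearity. ∎

### D. Proof of Lemma 5

For probability measures $P$ and $Q$, we have $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [18, Lemma 2.6]. So the Bayes error $\pi$ for one bit satisfies $\pi\ge e^{-mD}/4$.

The posterior distribution of the bits is a product. Every rule therefore makes at least $J\pi$ errors in expectation, and it is entirely correct with probability at most $(1-\pi)^J\le e^{-J\pi}$. If that probability is at least $1-\eta\ge1/2$, then $J\pi\le-\log(1-\eta)\le2\eta$. This gives $mD\ge\log(J/(8\eta))$. ∎
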